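# On the easiest and the hardest totally positive chains in last-success problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain on a subset of the real line has a totally positive kernel, starts below all other states, and is almost surely absorbed above them. At each step before absorption a player takes one of finitely many actions, and the payoff is a bounded function of the resulting sequence of actions. This covers last-success problems with any number of choices and any bounded reward for the ranks of the chosen successes. The number of steps is known to be distributed as a sum of independent Bernoulli, Poisson and geometric variables. We prove that the value of the game always lies between the values of two games in which these independent summands are observed one after another, in a canonical order and in its reverse. Both bounds are attained, and the two extremal chains do not depend on the payoff. We also show that the summands can be realised on the path of the chain by a randomised nonanticipating labelling, as was known for birth-and-death chains. For finitely many dependent trials whose success epochs form a totally positive chain, the extremal problems are those of independent trials with decreasing and with increasing success probabilities.

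## 1. Introduction

Let successes arrive one at a time, their total number $N$ being finite but unknown in advance. At each success a player takes an action from a finite set $\mathcal A$, for instance *accept* or *reject*. In the end the player receives $W(a_1\cdots a_N)$, where the *payoff* $W$ is a bounded function on the finite words over $\mathcal A$. Stopping on the last success, on the $m$th last, or on any prescribed set of ranks is a game of this kind, with one choice or with several.

The player's information is described by a Markov chain $M=(M_t)_{t\ge0}$ with initial state $0$, absorbing state $\infty$, and a transition kernel $P$ from $\{0\}\cup E$ to $E\cup\{\infty\}$. Here $E$ is a Borel subset of $(0,\infty)$. Every visit to $E$ is a success, and the word *chain* will always include the assumption that $N<\infty$ almost surely. For a sequence of trials, $M_t$ is the epoch of the $t$th success, but in general $M$ may move in both directions. A strategy chooses $a_t$ from $M_1,\dots,M_t$ and independent randomisation. The value of the game is
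$$V_M(W)=\sup \mathbb E\,W(a_1\cdots a_N).$$
The states carry information about the future, but they do not enter the payoff.

Most of the literature treats independent trials, one payoff at a time. Bruss [5, 6] solved the last-success problem and bounded its value. Other ranks were considered in [7, 23, 19], and several choices in [18, 3]. The last success in Markov-dependent trials was studied in [15, 2]. Derbazi [8] observed that the success epochs of independent trials form a totally positive chain, and used this to prove that the myopic rule is optimal for unimodal rewards. We ask whether this connection has a converse: how much of a totally positive stopping problem is determined by problems with independent trials?

A matrix is *totally positive* (TP) if all its minors are nonnegative, and *strictly totally positive* (STP) if they are all positive. A chain is TP if
$$\det\big[P(x_i,A_j)\big]_{i,j\le k}\ge0$$
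for all $k$, all points $x_1<\dots<x_k$ of $\{0\}\cup E$, and all Borel sets $A_1<\dots<A_k$ in $E\cup\{\infty\}$. Karlin [16] showed that absorption times of TP chains have Pólya frequency laws. By the theorem of Aissen, Schoenberg, Whitney and Edrei [1, 11], such a law has the form
$$\mathbb E z^N=e^{\gamma(z-1)}\prod_{i\ge1}\frac{1+\pi_i(z-1)}{1-b_i(z-1)},\tag{1}$$
where
$$1\ge\pi_1\ge\pi_2\ge\dots\ge0,\qquad b_1\ge b_2\ge\dots\ge0,\qquad \gamma\ge0,\qquad \theta:=\gamma+\sum_i(\pi_i+b_i)<\infty .$$
We call $(\pi,\gamma,b)$ the *spectrum*. It is determined by the zeros and poles of (1) and the mean $\theta$. Thus $N$ is distributed as a sum of independent Bernoulli variables with means $\pi_i$, a Poisson variable with mean $\gamma$, and geometric variables with means $b_i$.

This identity in law says nothing about what an observer of $M$ knows along the way. Our main result does. Let $Y^-$ be the chain in which the independent summands deliver their successes in the order
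$$\pi_1,\ \pi_2,\ \dots,\ \gamma,\ \dots,\ b_2,\ b_1,\tag{2}$$
and let $Y^+$ use the opposite order. We prove (Theorem 13) that for every TP chain and every payoff,
$$V_{Y^-}(W)\le V_M(W)\le V_{Y^+}(W).\tag{3}$$
The chains $Y^\pm$ are themselves TP. Hence (3) gives the exact minimum and maximum of the value over all TP chains with a given law of $N$. We also prove (Theorem 14) that an observer of $M$ can assign each success to one of the summands, on its arrival, in such a way that the resulting counts are independent and have the laws in (1).

The closest earlier results concern birth-and-death chains. Diaconis and Miclo [10] and Fill [12] realised their passage times on the sample path as sums of independent exponential or geometric variables, by intertwining with a pure-birth chain. Swart [22] found a second intertwining with the eigenvalues in the opposite order, and the two-sided form of (3) follows his. For reversible chains and some others, [20, 12] obtain mixtures of such sums. Fill [12, Remark 3.1(b)] notes that he knows no broad class of skip-free chains, apart from birth-and-death chains, that meets the hypotheses of his construction. The chains considered here need not be reversible, skip-free or discrete, and to our knowledge both theorems are new for them.

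Section 2 defines $Y^\pm$ and constructs the two intertwinings for finite STP chains. Section 3 passes to general chains, proves the two main theorems, and evaluates the bounds for unimodal rewards. Section 4 contains applications, and an example showing that total positivity of order two is not enough.

## 2. Links with chains of independent stages

We use the following classical facts [21].

- **(F1)** Products and direct sums of TP matrices are TP. The classes TP and STP are preserved by positive scalings of rows and columns, by transposition, and by reversing the order of both rows and columns.
- **(F2)** (Gantmacher–Krein) An STP matrix of size $n\times n$ has $n$ distinct positive eigenvalues.
- **(F3)** (Whitney) Every finite TP matrix is a limit of STP matrices.

Write $\alpha$ for the restriction of $P(0,\cdot)$ to $E$, write $K$ for the restriction of $P$ to $E\times E$, and put $h(x)=P(x,\{\infty\})$. Let $c_k=\mathbb P(N=k)$ for $k\in\mathbb Z$, so that $c_k=\alpha K^{k-1}h$ for $k\ge1$. The generating functions of $N$, and of the number of successes that follow a visit to $x$, are
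$$\Phi(z)=\sum_{k\ge0}c_kz^k,\qquad \Phi_x(z)=\sum_{k\ge0}(K^kh)(x)\,z^k .$$
Let $B$ be the shift $(BF)(z)=(F(z)-F(0))/z$. When $E$ is finite,
$$B\Phi=\sum_x\alpha(x)\Phi_x,\qquad B\Phi_x=\sum_yK(x,y)\Phi_y.\tag{4}$$
We disregard the trivial case $c_0=1$.

### 2.1 The two extremal chains

**Definition 1** (Stages). Given a spectrum, divide $(0,\theta)$ into consecutive intervals, called *stages*, whose lengths are the nonzero terms of (2), in that order. Place successes independently in the different stages:

- In the Bernoulli stage of length $\pi_i$, put one success at the midpoint with probability $\pi_i$, and none otherwise.
- In the Poisson stage, put a Poisson process of rate one.
- In the geometric stage of length $b_i$, put $k\ge0$ successes at the midpoint with probability $(1-\beta_i)\beta_i^k$, where $\beta_i=b_i/(1+b_i)$.

The chain $Y^-$ visits these successes one at a time from left to right, and then goes to $\infty$. The chain $Y^+$ does the same after the reflection $x\mapsto\theta-x$. We write $V^\pm=V_{Y^\pm}$.

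If the spectrum consists only of $\pi_1,\dots,\pi_n$, these are the chains of success epochs of $n$ independent trials, with decreasing and with increasing success probabilities.

For a state $x$, let $U_x=[x,\infty]$ if $x$ belongs to a geometric stage, and $U_x=(x,\infty]$ otherwise. By independence and the lack of memory of the geometric law, the successes that follow a visit to $x$ are distributed as the successes in $U_x$, whatever the past. In particular, $Y^\pm$ are Markov chains.

**Lemma 2.** *The chains $Y^\pm$ are TP, and their number of successes has generating function (1).*

*Proof.* The second assertion is clear. Suppose first that all $\pi_i<1$, and let $\nu=P(0,\cdot)$. Then $\nu(\{\infty\})>0$ and
$$P(x,A)=\frac{\nu(A\cap U_x)}{\nu(U_x)}.$$
The kernel $\mathbf 1\{y\in U_x\}$ is TP, because its finite sections are obtained by selecting and repeating rows and columns of a triangular matrix of ones. Integrating a minor in its column variables shows that $P$ is TP. Success probabilities equal to one are handled by continuity. ∎

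For independent trials this is the argument of [8]. The next lemma uses the familiar coupling behind Le Cam's inequality [17].

**Lemma 3.** *Let $0\le W\le1$. Replace any collection of Bernoulli and geometric stages of $Y^\pm$ by rate-one Poisson processes on the same intervals. Then the value changes by at most $\sum\pi_i^2+2\sum b_i^2$, where the sums run over the replaced stages.*

*Proof.* Report each success of a stage to be replaced at an independent uniform point of its interval. This only adds independent randomisation, so the value is unchanged.

Given that the stage has no success, or exactly one, its record now has the same law as that of a Poisson process given the same count. The two records can therefore be coupled to agree with probability at least
$$(1-\pi_i)+\pi_ie^{-\pi_i}\ge1-\pi_i^2\qquad\text{or}\qquad(1-b_i)+b_i(1-2b_i)=1-2b_i^2,$$
for a Bernoulli and a geometric stage respectively. When all records agree, any strategy earns the same payoff in both models. ∎

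### 2.2 Links and time reversal

**Definition 4** (Link). Let $M'$ and $M$ be chains with finite state spaces $E'$ and $E$. A *link from $M'$ to $M$* is a stochastic matrix $\Lambda$ on $E'\times E$ such that
$$\alpha'\Lambda=\alpha,\qquad K'\Lambda=\Lambda K.$$

The coupling in the following proof is due to Diaconis and Fill [9].

**Lemma 5.** *If there is a link from $M'$ to $M$, then $V_{M'}(W)\le V_M(W)$ for every payoff.*

*Proof.* The observer of $M$ labels the successes by states of $M'$. On seeing $M_1=x$, choose the label $s$ with probability $\alpha'(s)\Lambda(s,x)/\alpha(x)$. If the current label is $s$ and the next success is at $x$, choose the label $s'$ with probability
$$\frac{K'(s,s')\Lambda(s',x)}{(\Lambda K)(s,x)}.$$
By induction, the probability that the first $t$ labels are $s_1,\dots,s_t$ and that $M_t=x$ equals
$$\alpha'(s_1)K'(s_1,s_2)\cdots K'(s_{t-1},s_t)\,\Lambda(s_t,x),$$
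and zero denominators almost surely do not occur. Moreover, $\Lambda h=\mathbf 1-\Lambda K\mathbf 1=h'$. Hence the complete sequence of labels has the law of the path of $M'$, and any strategy for $M'$ can be applied to it. ∎

Suppose that $E$ is finite and every state is visited with positive probability. Then $G=\sum_{t\ge0}\alpha K^t$ is finite and positive. Define the *reversal* $\hat M$, on $E$ with the opposite order, by
$$\hat\alpha(x)=G(x)h(x),\qquad \hat K(x,y)=\frac{G(y)K(y,x)}{G(x)},\qquad \hat h(x)=\frac{\alpha(x)}{G(x)},\qquad \hat c_0=c_0 .$$
Multiplying transition probabilities shows that the path of $\hat M$ has the law of $(M_N,\dots,M_1)$. By (F1), if $P$ is STP then so is $\hat P$.

**Lemma 6.** *Suppose that all states of the finite chains $M'$ and $M$ are visited with positive probability. If there is a link from $M'$ to $M$, then there is a link from $\hat M$ to $\hat M'$.*

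*Proof.* Since $G'\Lambda=G$, the matrix $\hat\Lambda(x,s)=G'(s)\Lambda(s,x)/G(x)$ is stochastic. It satisfies $(\hat\alpha\hat\Lambda)(s)=G'(s)(\Lambda h)(s)=\hat\alpha'(s)$, and
$$(\hat K\hat\Lambda)(x,s)=\frac{G'(s)(\Lambda K)(s,x)}{G(x)}=\frac{G'(s)(K'\Lambda)(s,x)}{G(x)}=(\hat\Lambda\hat K')(x,s).\qquad∎$$

### 2.3 The strictly totally positive case

Throughout this subsection $E=\{1,\dots,n\}$. The square matrix $P$, with rows $0,1,\dots,n$ and columns $1,\dots,n,\infty$, is assumed to be STP.

**Lemma 7.** *There are numbers $r_1>\dots>r_n>0$ and $1>\beta_1>\dots>\beta_n>0$ such that*
$$\Phi(z)=c_0\prod_{i=1}^n\frac{1+r_iz}{1-\beta_iz}.$$
*The functions $\Phi_1,\dots,\Phi_n$ are linearly independent.*

*Proof.* The matrix $K$ is STP and its row sums are less than one. By (F2) it has eigenvalues $1>\beta_1>\dots>\beta_n>0$. The Schur complement formula, followed by expansion in the last $n$ columns, gives
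$$\det(I-zK)\,\Phi(z)=\det\begin{pmatrix}c_0&-z\alpha\\ h&I-zK\end{pmatrix}=\sum_{S\subseteq E}z^{|S|}\det P\big[\{0\}\cup S,\ S\cup\{\infty\}\big].\tag{5}$$
For $x,y\in E$, let $A(y,x)$ be the minor of $P$ without row $x$ and column $y$, divided by $\det P$. By Jacobi's identity, each minor of $A$ is the complementary minor of $P$ divided by $\det P$. Hence $A$ is STP, and the right side of (5) equals $\det P\cdot\det(zI+A)$. By (F2) this polynomial has $n$ distinct negative zeros, which proves the product formula.

No pole cancels, so $c_m=\sum_i\kappa_i\beta_i^m$ for $m\ge1$, with all $\kappa_i\ne0$. The functions
$$B^m\Phi=\sum_i\frac{\kappa_i\beta_i^m}{1-\beta_iz},\qquad m=1,\dots,n,$$
are therefore linearly independent. By (4) they lie in the span of $\Phi_1,\dots,\Phi_n$. ∎

The spectrum is thus $\pi_i=r_i/(1+r_i)$, $b_i=\beta_i/(1-\beta_i)$ and $\gamma=0$, and $Y^-$ has $2n$ states. After a success in its $k$th Bernoulli stage, or in its geometric stage with parameter $\beta_k$, the number of remaining successes has a generating function proportional to
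$$\frac{\Phi(z)}{\prod_{i\le k}(1+r_iz)},\qquad\text{respectively}\qquad \frac1{\prod_{i\le k}(1-\beta_iz)}.\tag{6}$$
The main task is to show that these $2n$ functions belong to the cone
$$\mathcal C=\Big\{\sum_x\nu(x)\Phi_x:\ \nu\ge0\Big\}.$$
We obtain them as limits of remainders of Padé approximants to $\Phi$, each of which lies in $\mathcal C$ up to sign. The idea of removing zeros and poles through limits of minors goes back to [1].

For $a\ge1$ and $\ell\ge0$, let $\mathcal Y(a,\ell)$ be the space of vectors $y=(y_a,\dots,y_{a+\ell})$ such that
$$\sum_my_mc_{m-j}=0,\qquad j=1,\dots,\ell .$$
Put $F_y=\sum_my_mB^m\Phi$.

**Lemma 8.** *If $\mathcal Y(a,\ell)$ is one-dimensional, then $F_y\in\mathcal C\cup(-\mathcal C)$ for all $y\in\mathcal Y(a,\ell)$.*

*Proof.* Continue the chain after absorption by the deterministic moves $\infty_1\to\infty_2\to\cdots$, where $\infty_1=\infty$. Its law at time $m\ge1$ is
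$$L(m,x)=(\alpha K^{m-1})(x)\quad(x\in E),\qquad L(m,\infty_j)=c_{m-j}\quad(j\ge1).$$
Order the columns as $1,\dots,n,\infty_1,\infty_2,\dots$. As in [16], the matrix $L$ is TP. Indeed, the extended transition matrix is $P\oplus I$. If $L_t$ consists of the first $t$ rows of $L$, then $L_{t+1}=(1\oplus L_t)(P\oplus I)$. Each row has finite support, so (F1) applies inductively.

By hypothesis, the submatrix of $L$ with rows $a,\dots,a+\ell$ and columns $\infty_1,\dots,\infty_\ell$ has rank $\ell$. Its signed maximal minors therefore form a vector $y$ that spans $\mathcal Y(a,\ell)$. By Laplace expansion, the signs can be chosen so that
$$\nu(x):=\sum_my_mL(m,x)$$
is the minor of $L$ with the same rows and with columns $x,\infty_1,\dots,\infty_\ell$. Hence $\nu\ge0$, and $F_y=\sum_x\nu(x)\Phi_x$ by (4). ∎

**Lemma 9.** *Let $t_i$ and $\kappa_i$ be nonzero real numbers with $|t_1|>\dots>|t_n|$, and let $1\le k\le n$. For an integer $d$, let $\Xi_d$ be the space of vectors of the form*
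$$\xi_i=\kappa_it_i^{\,d}\,p(t_i),\qquad p\text{ a polynomial of degree less than }k,$$
*for which the power series $R_\xi(z)=\sum_{i=1}^n\xi_i/(1-t_iz)$ is divisible by $z^{k-1}$. Then $\Xi_d$ is one-dimensional for large $d$. Moreover, there are $\xi^{(d)}\in\Xi_d$ such that, coefficientwise,*
$$z^{1-k}R_{\xi^{(d)}}(z)\longrightarrow\prod_{i\le k}(1-t_iz)^{-1}\qquad(d\to\infty).$$

*Proof.* By Lagrange interpolation, $\xi_1,\dots,\xi_k$ serve as coordinates for $p$. For $i>k$, the entry $\xi_i$ is a linear form in these coordinates, with coefficients $O(|t_i/t_k|^d)$.

Divisibility means that $\sum_i\xi_it_i^j=0$ for $0\le j\le k-2$. In the chosen coordinates, the matrix of these equations converges to the Vandermonde matrix $(t_i^j)_{0\le j\le k-2,\ i\le k}$, which has rank $k-1$. So for large $d$ the solutions form a line, and a suitable generator converges to a nonzero solution $\xi^*$ of the limiting system, with $\xi_i^*=0$ for $i>k$.

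Finally, $R_{\xi^*}(z)\prod_{i\le k}(1-t_iz)$ is a nonzero polynomial of degree at most $k-1$ that is divisible by $z^{k-1}$. After rescaling it equals $z^{k-1}$. ∎

**Theorem 10.** *If $E$ is finite and $P$ is STP, then there is a link from $Y^-$ to $M$ and a link from $M$ to $Y^+$. Consequently (3) holds.*

*Proof.* The cone $\mathcal C$ is finitely generated, hence closed under coefficientwise limits. The members of $-\mathcal C$ have nonpositive coefficients, whereas the functions (6) have positive constant terms. To show that these functions lie in $\mathcal C$, it is therefore enough to approximate them from $\mathcal C\cup(-\mathcal C)$. Fix $1\le k\le n$.

*Geometric stages.* Take $\ell=k-1$ and $a\ge k$, and recall that $c_m=\sum_i\kappa_i\beta_i^m$ for $m\ge1$. Given $y$, put
$$p(t)=\sum_my_mt^{m-a},\qquad \xi_i=\kappa_i\beta_i^{a-\ell}p(\beta_i),\qquad t_i=\beta_i .$$
The coefficient of $z^j$ in $R_\xi$ is $\sum_my_mc_{m-\ell+j}$. Thus $y\mapsto\xi$ is an isomorphism of $\mathcal Y(a,\ell)$ onto $\Xi_{a-\ell}$, and $F_y=z^{1-k}R_\xi$. Let $a\to\infty$. Lemmas 8 and 9 show that the second function in (6) lies in $\mathcal C$.

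*Bernoulli stages.* Take $a=k$ and $\ell\ge k$. Given $y$, put $q(z)=\sum_my_mz^{k+\ell-m}$, a polynomial of degree at most $\ell$. The coefficient of $z^{k+\ell+j}$ in $q\Phi$ is $\sum_my_mc_{m+j}$. Hence $y\in\mathcal Y(k,\ell)$ if and only if $q\Phi\equiv p \pmod{z^{k+\ell}}$ for a polynomial $p$ of degree less than $k$. In that case
$$q\Phi=p+z^{k+\ell}F_y.\tag{7}$$
Since $c_0>0$, the congruence is equivalent to $q\equiv p/\Phi \pmod{z^{k+\ell}}$. So $y\mapsto p$ is an isomorphism of $\mathcal Y(k,\ell)$ onto the space of those $p$ for which the coefficients of $z^{\ell+1},\dots,z^{\ell+k-1}$ in $p/\Phi$ vanish. The polynomial $q$ is then the Taylor polynomial of $p/\Phi$ of order $\ell$.

Now put $t_i=-r_i$. By Lemma 7 there are nonzero constants $\kappa_i'$, independent of $p$, such that
$$\frac{p(z)}{\Phi(z)}=(\text{a polynomial of degree less than }k)+\sum_{i=1}^n\frac{\kappa_i'\,p(1/t_i)}{1-t_iz}.$$
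The part of this series beyond order $\ell$ is $z^{\ell+1}R_\xi$, where
$$\xi_i=\kappa_i'\,t_i^{\ell+2-k}\,p^*(t_i),\qquad p^*(t)=t^{k-1}p(1/t).$$
Thus $\mathcal Y(k,\ell)$ is isomorphic to $\Xi_{\ell+2-k}$, and (7) gives $F_y=-\Phi\cdot z^{1-k}R_\xi$. Let $\ell\to\infty$. Lemmas 8 and 9 show that the first function in (6) lies in $\mathcal C$.

*The links.* Use primes for the quantities belonging to $Y^-$. We have shown that
$$\Phi'_s=\sum_x\Lambda(s,x)\Phi_x$$
for some nonnegative matrix $\Lambda$. Setting $z=1$ shows that $\Lambda$ is stochastic. Apply $B$ to this identity and to $\Phi'=\Phi$. By (4) and the linear independence of the $\Phi_x$, we obtain $K'\Lambda=\Lambda K$ and $\alpha'\Lambda=\alpha$. So $\Lambda$ is a link from $Y^-$ to $M$.

The reversal $\hat M$ is STP and has the same spectrum, so there is also a link from $Y^-$ to $\hat M$. The reversal of $Y^-$ is $Y^+$, and Lemma 6 gives a link from $M$ to $Y^+$. Lemma 5 now yields (3). ∎

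## 3. Extremality of independent stages

### 3.1 Approximation by finite chains

Suppose that $W$ vanishes on words longer than some $n_0$. Backward induction gives
$$V_M(W)=c_0W(\varnothing)+\alpha\big(\max_au_a\big),\qquad u_v=W(v)\,h+K\big(\max_au_{va}\big),\tag{8}$$
where $v$ runs over the nonempty words, and $u_v=0$ when the length $|v|$ exceeds $n_0$.

**Lemma 11.** *For every TP chain $M$ there are finite STP chains $M^k$ such that $V_{M^k}(W)\to V_M(W)$ for every payoff $W$.*

*Proof.* Let $\mu=\sum_{t\ge1}2^{-t}\alpha K^{t-1}$. Since $\alpha\le2\mu$ and $\mu K\le2\mu$, both $\alpha$ and $K$ act boundedly on $L^1(\mu)$. Take a refining sequence of finite partitions of $E$ into intervals that generates the Borel sets. Let $\Pi_k$ be conditional expectation under $\mu$ given the $k$th partition.

Form a stochastic matrix on the cells of positive measure as follows. Row $0$ is $P(0,\cdot)$, and the row of a cell $A$ is
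$$\mu(A)^{-1}\int_AP(x,\cdot)\,\mu(dx).$$
Both are evaluated on the cells and on $\{\infty\}$, and they give no mass to the null cells. Every minor of this matrix is an average of minors of $P$, so the matrix is TP.

Let $W$ have finite support. For the new matrix, the recursion (8) reads
$$u_v^k=\Pi_k\Big(W(v)h+K\big(\max_au^k_{va}\big)\Big).$$
The operators $\Pi_k$ are contractions that converge strongly to the identity in $L^1(\mu)$. By backward induction $u_v^k\to u_v$ in $L^1(\mu)$, so the values converge.

By (F3) and normalisation of the rows, we may replace the $k$th matrix by a stochastic STP matrix whose rows differ from it by at most $1/k$ in total variation. By (8), this changes the value by $O(1/k)$, with a constant that depends only on $W$. Call the resulting chain $M^k$.

Taking $W(v)=\mathbf 1\{|v|=j\}$ shows that the numbers of successes converge in law to $N$, so they are tight. Setting a bounded payoff to zero on words longer than $n_0$ changes the value by at most $\|W\|_\infty\mathbb P(N>n_0)$. The convergence therefore extends to all payoffs. ∎

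**Lemma 12.** *Suppose that the laws (1) of a sequence of spectra converge to a probability law. Then there are a spectrum and a subsequence along which $V_k^\pm(W)\to V^\pm(W)$ for every payoff $W$.*

*Proof.* The value of (1) at $z=1/2$ is at most $(1+\theta/2)^{-1}$. These values have a positive limit, so the means $\theta^k$ are bounded by a constant $C$. Pass to a subsequence along which $\theta^k\to\theta$, $\pi_i^k\to\pi_i$ and $b_i^k\to b_i$ for every $i$. By Fatou's lemma,
$$\gamma:=\theta-\sum_i(\pi_i+b_i)\ge0 .$$

We may assume that $0\le W\le1$. Fix $J$. In each model, including the limiting one, replace all Bernoulli and geometric stages of index $i>J$ by Poisson processes. Their means are at most $C/J$, so by Lemma 3 each value changes by at most $2C^2/J$.

Because of the order (2), the replaced stages and the Poisson stage together form a single Poisson stage. Its mean is $\theta^k-\sum_{i\le J}(\pi_i^k+b_i^k)$. Each modified model therefore has $2J+1$ stages, and their means converge to those of the modified limit. Record each success by its stage and, in the Poisson stage, by its relative position. The laws of these records converge in total variation, so the modified values converge. Now let $J\to\infty$. ∎

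### 3.2 The comparison theorem

**Theorem 13.** *Let $M$ be a TP chain, started at $0$ and almost surely absorbed at $\infty$. Then $N$ has a generating function of the form (1). For every finite set of actions and every bounded payoff $W$ on words,*
$$V^-(W)\le V_M(W)\le V^+(W).$$
*The two bounds are the minimum and the maximum of the value over all TP chains with the same law of $N$.*

*Proof.* Take the chains $M^k$ of Lemma 11. By Theorem 10,
$$V_k^-(W)\le V_{M^k}(W)\le V^+_k(W).$$
By Lemmas 11 and 12 these inequalities pass to the limit, for some spectrum. For $W(v)=\mathbf 1\{|v|=j\}$ they show that $N$ has the law (1) of that spectrum. The last assertion follows from Lemma 2. ∎

### 3.3 Decomposition of the sample path

For finite STP chains, Lemma 5 and Theorem 10 give an explicit way to label the successes by the stages of $Y^-$. In general we recover such a labelling from the inequality between the values. The argument uses weak compactness of randomised strategies, in the manner of Baxter and Chacon [4].

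**Theorem 14.** *Under the assumptions of Theorem 13, there is a randomised nonanticipating rule that labels every success of $M$ by a stage of $Y^-$ and has the following properties.*

1. *The labels appear in the order (2).*
2. *The numbers of successes with the different labels are independent. They are Bernoulli with means $\pi_i$, Poisson with mean $\gamma$, and geometric with means $b_i$.*

*In particular, randomised stopping times cut the path into consecutive pieces whose lengths are the independent summands in (1).*

*Proof.* Let $\lambda$ be the law of the word of stages visited by $Y^-$. We must find a strategy for $M$ whose word of actions has law $\lambda$. Let $*$ be the label of the Poisson stage. Let $\lambda_J$ be the law of the same word after all stages of index $i>J$ have been renamed $*$. Then $\lambda_J$ uses a finite alphabet, and $\lambda_J\to\lambda$ pointwise.

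For convenience, let the player go on acting after absorption. A strategy is then described by the conditional probabilities $\varphi_v$, given $M_1,\dots,M_{|v|}$, that the first $|v|$ actions spell $v$. These are arbitrary adapted variables satisfying
$$\varphi_\varnothing=1,\qquad\varphi_v\ge0,\qquad\sum_a\varphi_{va}=\varphi_v.$$
The final word has law $v\mapsto\mathbb E[\varphi_v;\,N=|v|]$.

For a finite alphabet, these families form a convex set that is compact in the product of the weak topologies of $L^2$. The map to the law of the final word is affine. It is continuous into $\ell^1$, because the law of the length is fixed and there are finitely many words of each length. The attainable laws therefore form a compact convex subset of $\ell^1$, with support function $V_M$. By Theorem 13, for every bounded $W$,
$$\sum_v\lambda_J(v)W(v)\le V^-(W)\le V_M(W).$$
By the separation theorem, some family $\varphi^J$ attains $\lambda_J$.

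Extend $\varphi^J$ by zero to the words over the full alphabet, and take weak limits $\varphi_v$ along a diagonal subsequence. They are adapted and nonnegative, and
$$\sum_a\varphi_{va}\le\varphi_v,\qquad \mathbb E[\varphi_v;\,N=|v|]=\lambda(v).$$
After the word $v$, choose $a$ with probability $\varphi_{va}/\varphi_v$ (with $0/0=0$), and give any remaining probability to $*$. The resulting law dominates $\lambda$ pointwise. Both are probability laws, so they coincide.

The stopping time that closes a given stage is the first time at which a later label appears or the chain is absorbed. ∎

### 3.4 Unimodal rewards

The bounds of Theorem 13 become explicit when there is one choice and the reward is unimodal. Let $w$ be bounded and nonnegative, with $w(0)=0$. Suppose that $w$ is nondecreasing up to some $m\le\infty$ and nonincreasing afterwards. The player receives $w(j)$ for choosing the $j$th last success, and nothing for making no choice. The following is the monotone-case argument used for independent trials in [8], adapted to all three kinds of stages.

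**Proposition 15.** *Let $Z^\pm(D)$ be the number of successes of $Y^\pm$ in $D$. For the payoff just described,*
$$V^\pm=\max_D\ \mathbb E\,w\big(Z^\pm(D)\big),$$
*where $D$ runs over the intervals $(t,\infty)$ and $[t,\infty)$.*

*Proof.* We omit the signs. At a state $x$, the stopping reward and the payoff for stopping at the next success are
$$f(x)=\mathbb E\,w(Z(U_x)+1),\qquad g(x)=\mathbb E\,w(Z(U_x)).$$
Let $\rho_x$ be the law of $Z(U_x)$. It is log-concave, being a convolution of log-concave laws or a limit of such convolutions. For $x<y$, the variable $Z(U_x)$ equals $Z(U_y)$ plus an independent nonnegative variable. Hence
$$\rho_x(j)\rho_y(k)\le\rho_y(j)\rho_x(k),\qquad j<k.\tag{9}$$

Write $f(x)-g(x)=S_x-T_x$, where $S_x$ and $T_x$ are the sums of $|w(j+1)-w(j)|\,\rho_x(j)$ over $j<m$ and over $j\ge m$. By (9), $S_xT_y\le S_yT_x$. Thus $f(x)>g(x)$ implies $f(y)\ge g(y)$ for all $y>x$. So there is an interval $D$ of the stated form with $f\ge g$ on $D$ and $f\le g$ outside $D$.

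Put $f(\infty)=0$. Since $\mathbb EN<\infty$, every stopping time with $1\le\tau\le N+1$ satisfies
$$\mathbb Ef(Y_\tau)=\mathbb Ef(Y_1)+\mathbb E\sum_{1\le t<\tau}(g-f)(Y_t).$$
The chain is nondecreasing, so the sum is maximised by stopping at the first success in $D$. This rule earns $\mathbb E\,w(Z(D))$. Every other interval also defines a rule, which proves the formula. ∎

## 4. Applications

### 4.1 Last-success problems in dependent trials

Call a sequence of trials $X_1,X_2,\dots$ with almost surely finitely many successes *totally positive* if its success epochs form a TP chain. Let $P_p$ be the matrix of independent trials with success probabilities $p_k$. It is TP by the proof of Lemma 2. The following dependent trials are also totally positive.

- **Markov trials with negative dependence**, as in [15]. Trial $k$ succeeds with probability $p_k$, unless trial $k-1$ was a success. In that case it succeeds with probability $\varepsilon_kp_k$, where $0\le\varepsilon_k\le1$. For $i\ge1$,
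$$P(i,\cdot)=\varepsilon_{i+1}P_p(i,\cdot)+(1-\varepsilon_{i+1})P_p(i+1,\cdot).$$
So $P$ is the product of a nonnegative bidiagonal matrix and $P_p$.
- **Trials with a dead time.** A success at $i$ suppresses all trials up to $d(i)\ge i$, where $d$ is nondecreasing. Here $P(i,\cdot)=P_p(d(i),\cdot)$.
- **Renewal sequences** observed on $\{1,\dots,n\}$, whose gaps have a Pólya frequency law. Here $P$ comes from a TP Toeplitz matrix by merging the columns beyond $n$.

**Theorem 16.** *Let $X_1,\dots,X_n$ be totally positive trials, and write*
$$\mathbb Ez^{X_1+\dots+X_n}=\prod_{i=1}^n(1-\pi_i+\pi_iz),\qquad 1\ge\pi_1\ge\dots\ge\pi_n\ge0.$$
*Let $I_1,\dots,I_n$ be independent trials with these success probabilities. For every payoff, the value for $X_1,\dots,X_n$ is at least the value for $I_1,\dots,I_n$ and at most the value for $I_n,\dots,I_1$. In particular, for one choice and a reward $w$ as in Section 3.4,*
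$$\max_k\mathbb E\,w(I_k+\dots+I_n)\ \le\ V\ \le\ \max_k\mathbb E\,w(I_1+\dots+I_k).$$
*All these bounds are attained.*

*Proof.* The function (1) is a polynomial of degree at most $n$. Hence $\gamma=0$, all $b_i$ vanish, and at most $n$ of the $\pi_i$ are nonzero. Apply Theorem 13 and Proposition 15. ∎

For the last success, both bounds are computed by the odds algorithm [5] applied to the numbers $\pi_i/(1-\pi_i)$. Summing from the smallest gives the lower bound, and summing from the largest gives the upper bound. More generally, any bound on the value for independent trials whose hypothesis involves only the law of $N$ carries over to totally positive trials. The bounds in [6, 18] are of this kind.

**Remark** (Order two is not enough). Take independent trials with success probabilities $4/5$, $4/5$, $1/2$, and condition on at least one success. Up to positive scalings of rows and columns, the transition matrix is
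$$\begin{pmatrix}1&1&1&0\\0&1&1&1\\0&0&1&1\\0&0&0&1\end{pmatrix},$$
and all its minors of order two are nonnegative. Moreover $\mathbb Ez^N=z(3+4z)^2/49$, which has the form (1) with $\pi=(1,4/7,4/7)$.

The last-success value is $1/2$ before conditioning. Conditioning multiplies the winning probability of every rule by $50/49$, so the value becomes $25/49$. The lower bound of Theorem 16 would be $4/7=28/49$.

### 4.2 Exact values and Poisson approximation

When the two extremal chains are close, the law of $N$ nearly determines the value of every game. Let $V^{\mathrm{Poi}}_\theta$ denote the value for a rate-one Poisson process on $(0,\theta)$.

**Corollary 17.** *Let $M$ be a TP chain and let $\theta=\mathbb EN$.*

1. *If $N$ is binomial with parameters $n$ and $p$, then every game has the same value as for $n$ independent trials with success probability $p$. If $N$ is Poisson, then $V_M=V_\theta^{\mathrm{Poi}}$.*
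2. *For every payoff with $0\le W\le1$,*
$$\big|V_M(W)-V_\theta^{\mathrm{Poi}}(W)\big|\le\sum_i\pi_i^2+2\sum_ib_i^2 .$$
3. *For a finite or infinite sequence of totally positive trials, the last bound equals $\mathbb EN-\operatorname{Var}N$.*

*Proof.* In part 1 the chains $Y^-$ and $Y^+$ coincide. For part 2, apply Lemma 3 to all Bernoulli and geometric stages of both chains, and use Theorem 13.

For part 3, let $N_n$ count the successes among the first $n$ trials. Merging the states beyond $n$ with $\infty$ preserves total positivity, so $N_n$ is distributed as a sum of independent Bernoulli variables. Hence $\mathbb Ez^{N_n}\le e^{\theta(z-1)}$ for $z\ge1$. By monotone convergence, (1) has no pole, so all $b_i$ vanish. Then $\operatorname{Var}N=\theta-\sum_i\pi_i^2$. ∎

### 4.3 First passage times

Consider a Markov chain with a TP kernel on a Borel subset of the line, started at its least state. Let $T$ be the time of its first passage above a given level, and suppose that $T<\infty$ almost surely. Duplicate the first row to create the state $0$, and merge the states above the level into $\infty$. Both operations preserve total positivity, so Theorems 13 and 14 apply with $N=T-1$. They give sharp bounds for the problem of raising alarms shortly before the passage, and they split $T-1$ into independent pieces along the path. The same holds with the order of the states reversed.

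For a finite chain the spectrum is found from (5), which does not require strictness. Since $\Phi$ is rational, the spectrum is finite and $\gamma=0$. The eigenvalues of $K$ are nonnegative by (F2) and (F3), and the right side of (5) has no positive zero. So the nonzero $\beta_i$ are the nonzero eigenvalues of $K$, with multiplicity, and the zeros of (5) give the $\pi_i$.

We close with three examples that are not birth-and-death chains.

1. **Reflected random walks.** The recursion $x\mapsto\max(0,x+\eta)$ has a TP kernel whenever $\eta$ has a Pólya frequency density, for instance a normal one. This covers the run length of a CUSUM procedure with Gaussian increments, started at zero. The chain jumps in both directions and has a continuum of states.
2. **Elimination by coin tossing.** Each of $n$ players survives each round with probability $q\in(0,1)$. The kernel $\binom xy q^y(1-q)^{x-y}$ is a rescaled Pascal matrix, hence TP. The number of rounds that leave a survivor splits along the path into finitely many Bernoulli pieces, followed by geometric pieces with parameters $q^n,\dots,q^2,q$. All the pieces are independent.
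3. **Random set partitions.** Reveal a uniform partition of $\{1,\dots,n\}$ by repeatedly removing the block of the least remaining element. The number of remaining elements moves from $x$ to $y$ with probability $\binom{x-1}{y}\mathrm{Bell}_y/\mathrm{Bell}_x$, again a rescaled Pascal matrix. Harper [13] showed that the number of blocks is distributed as a sum of independent Bernoulli variables. By Theorem 14, these variables can be generated while the blocks are being revealed.

Theorems 13 and 14 also apply to the records in the Poisson version of the full-information best-choice problem. The relevant area moves by $x\mapsto(x-\eta)^+\,\upsilon$, with $\eta$ exponential and $\upsilon$ uniform, until it is absorbed at zero [14]. This is a composition of two TP kernels.

## References

[1] M. Aissen, I. J. Schoenberg and A. M. Whitney. On the generating functions of totally positive sequences I. *J. Analyse Math.* 2 (1952), 93–103.

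[2] K. Ano. A typical lower bound for odds problem in Markov-dependent trials. *RIMS Kôkyûroku* 1864 (2013).

[3] K. Ano. Monotone multiple stopping and last-success problems. arXiv:2610.10237 (2026).

[4] J. R. Baxter and R. V. Chacon. Compactness of stopping times. *Z. Wahrsch. Verw. Gebiete* 40 (1977), 169–181.

[5] F. T. Bruss. Sum the odds to one and stop. *Ann. Probab.* 28 (2000), 1384–1391.

[6] F. T. Bruss. A note on bounds for the odds theorem of optimal stopping. *Ann. Probab.* 31 (2003), 1859–1861.

[7] F. T. Bruss and D. Paindaveine. Selecting a sequence of last successes in independent trials. *J. Appl. Probab.* 37 (2000), 389–399.

[8] Z. Derbazi. On a connection between total positivity and Bernoulli stopping problems. arXiv:2411.07103 (2024).

[9] P. Diaconis and J. A. Fill. Strong stationary times via a new form of duality. *Ann. Probab.* 18 (1990), 1483–1522.

[10] P. Diaconis and L. Miclo. On times to quasi-stationarity for birth and death processes. *J. Theoret. Probab.* 22 (2009), 558–586.

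[11] A. Edrei. On the generating functions of totally positive sequences II. *J. Analyse Math.* 2 (1952), 104–109.

[12] J. A. Fill. On hitting times and fastest strong stationary times for skip-free and more general chains. *J. Theoret. Probab.* 22 (2009), 587–600.

[13] L. H. Harper. Stirling behavior is asymptotically normal. *Ann. Math. Statist.* 38 (1967), 410–414.

[14] A. V. Gnedin. Best choice from the planar Poisson process. *Stochastic Process. Appl.* 111 (2004), 317–354.

[15] S.-R. Hsiau and J.-R. Yang. Selecting the last success in Markov-dependent trials. *J. Appl. Probab.* 39 (2002), 271–281.

[16] S. Karlin. Total positivity, absorption probabilities and applications. *Trans. Amer. Math. Soc.* 111 (1964), 33–107.

[17] L. Le Cam. An approximation theorem for the Poisson binomial distribution. *Pacific J. Math.* 10 (1960), 1181–1197.

[18] T. Matsui and K. Ano. Lower bounds for Bruss' odds problem with multiple stoppings. *Math. Oper. Res.* 41 (2016), 700–714.

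[19] T. Matsui and K. Ano. Compare the ratio of symmetric polynomials of odds to one and stop. *J. Appl. Probab.* 54 (2017), 12–22.

[20] L. Miclo. On absorption times and Dirichlet eigenvalues. *ESAIM Probab. Stat.* 14 (2010), 117–150.

[21] A. Pinkus. *Totally Positive Matrices.* Cambridge University Press, 2010.

[22] J. M. Swart. Intertwining of birth-and-death processes. *Kybernetika* 47 (2011), 1–14.

[23] M. Tamaki. Sum the multiplicative odds to one and stop. *J. Appl. Probab.* 47 (2010), 761–777.
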